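\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\J}{\mathcal{J}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Pre}{\textnormal{\textsc{Prefix}}}
\newcommand{\Part}{\textnormal{\textsc{Partition}}}

\title{Short Proofs for the Two-Machine Flow Shop with a\\
Non-Availability Interval on the Second Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns makespan minimization in a two-machine permutation flow shop
with non-resumable operations and one fixed non-availability interval on the
second machine. Lu, Yuan, Liu, and Han recently gave a $10/7$-approximation
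algorithm for this problem, with a long case analysis. We replace that analysis
by a two-sided estimate of the Johnson makespan and one exchange inequality. For
every integer $k\ge0$, they give a simpler algorithm with ratio $1+3/(k+1)$ that
runs in $O(n\log n+2^kn)$ time on $n$ jobs. The choice $k=6$ yields $10/7$ in
$O(n\log n)$ time. The same estimates also prove the ratio $10/7$ for the
original algorithm. Finally, we give short proofs of the other two results of Lu
et al.: instances with integral data can be solved exactly in pseudopolynomial
time, and there is no FPTAS unless $\mathrm P=\mathrm{NP}$, even for an interval
of length one.
\end{abstract}

\section{Introduction}

Planned maintenance takes a machine out of service for a period that is known
when the schedule is drawn up. Even one such period can turn an easy scheduling
problem into a hard one, since the jobs must now be divided between the time
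before it and the time after it.

The two-machine flow shop is a basic example. Each of $n$ jobs is processed for
$a_i$ time units on $M_1$ and afterwards for $b_i$ time units on $M_2$. With no
maintenance, Johnson's rule minimizes the makespan by sorting~\cite{Johnson}. In
the problem
\[
  F2\mid \mathrm{nr\mbox{-}a}(M_2)\mid C_{\max},
\]
machine $M_2$ cannot be used during a given interval $[s,t]$, where $0\le s<t$.
Operations are \emph{non-resumable}: one that is unfinished at time $s$ has to be
repeated in full. In the resumable and semi-resumable models, all or part of the
completed work would be kept. Throughout, the data are integers, processing
times are positive, all jobs are present at time zero, and both machines use the
same job order. The optimal makespan is denoted by $\OPT$.

Lee~\cite{Lee97,Lee99} obtained hardness results, dynamic programs, and
constant-factor algorithms for two-machine flow shops with such an interval. For
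the resumable model, Ng and Kovalyov~\cite{NK} gave a fully polynomial-time
approximation scheme (FPTAS), that is, a $(1+\varepsilon)$-approximation
algorithm whose running time is polynomial in the input length and
$1/\varepsilon$. Mosheiov et al.~\cite{MSSM} achieved the ratio $3/2$ in the
non-resumable model when the maintenance of $M_2$ may start anywhere in a given
window. Kubzin, Potts, and Strusevich~\cite{KPS} gave a polynomial-time
approximation scheme for one interval in the semi-resumable model, of which the
non-resumable model is an extreme case. We therefore claim no novelty for the
existence of an approximation scheme. The full text of~\cite{KPS} was not
available to us, and we make no detailed comparison with it.

The closest work is that of Lu, Yuan, Liu, and Han~\cite{LYLH}. Their
Algorithm~$H$ has ratio $10/7$ and uses $O(n^2\log n)$ time and $O(n)$ space. It
enumerates the positions of six large jobs, adds a longest feasible prefix of the
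other jobs in ratio order, and derives further candidates from the result. The
analysis has a five-case lemma on the load left after $t$, two lemmas that
balance the candidates against each other, and a final case distinction on the
critical job. The same paper gives a dynamic program with four-dimensional
states and excludes an FPTAS unless $\mathrm P=\mathrm{NP}$.

\medskip
\noindent\textbf{Our contributions.}
We reprove all three results of~\cite{LYLH}. The main contribution is the first.

\begin{enumerate}[leftmargin=2.8em,label=\textbf{(C\arabic*)}]
\item Trying every prefix gives ratio $1+3/(k+1)$ in $O(n\log n+2^kn)$ time and
$O(n)$ space, where $k$ is the number of large jobs. For $k=6$ this is $10/7$ in
$O(n\log n)$ time. The proof examines a single candidate and needs no linear
programming, rounding, or case analysis of critical jobs. A short supplement
proves the ratio $10/7$ for Algorithm~$H$ itself.

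\item With $A=\sum_i a_i$ and $B=\sum_i b_i$, a recurrence over two-dimensional
states finds an optimal schedule in $O(nAB\log(A+B))$ time and $O(nAB)$ memory.
The bounds in~\cite{LYLH} are $O(nAB(A+B)^2)$ and $O(AB(A+B)^2)$.

\item A reduction with one anchor job, in place of two, shows that there is no
FPTAS unless $\mathrm P=\mathrm{NP}$, even if $t-s=1$.
\end{enumerate}

Several ingredients are borrowed. The partition formula of
Lemma~\ref{lem:partition}, the choice of large jobs, and the ratio prefixes are
taken from~\cite{LYLH}, where the weight $\min\{a_i,b_i\}$ also appears in two
cases of the analysis. The ratio order was already used by Lee~\cite{Lee97}.
Enumeration followed by greedy completion goes back to Sahni~\cite{Sahni}, and
our exchange inequality is the usual one for the fractional knapsack
problem~\cite{Dantzig}. The simplification comes from applying it to four weights
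at once, with a prefix that deliberately stops short of the optimal load.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:prelim} contains two elementary lemmas.
Sections~\ref{sec:approx}, \ref{sec:dp}, and~\ref{sec:hard} prove (C1), (C2), and
(C3), independently of one another. Sections~\ref{sec:discussion}
and~\ref{sec:conclusion} close the paper.

\section{Preliminaries and two structural lemmas}
\label{sec:prelim}

The job set is $\J=\{1,\dots,n\}$. For any job weights $w_i$ we write
$w(Q)=\sum_{i\in Q}w_i$. Put
\[
  c_i=\min\{a_i,b_i\},\qquad d_i=a_i-c_i,\qquad \mu(Q)=\max_{i\in Q}c_i,
\]
where a maximum over the empty set is $0$.

In a sequence of jobs, the \emph{cut} at a job $q$ is
\[
  a(\text{jobs before }q)+a_q+b_q+b(\text{jobs after }q).
\]
If both machines are always available, the makespan of the sequence is its
largest cut. Let $C(Q)$ be the least makespan of a sequence of $Q$ in that
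setting, with $C(\varnothing)=0$. Clearly $C(Q)\ge\max\{a(Q),b(Q)\}$. Johnson's
theorem~\cite{Johnson} states that $C(Q)$ is attained by the \emph{Johnson
order}: first the jobs with $a_i\le b_i$ by nondecreasing $a_i$, then the others
by nonincreasing $b_i$.

If $C(\J)\le s$, the Johnson order avoids the interval and is optimal. We test
for this first and assume from now on that $C(\J)>s$. A set $X\subseteq\J$ is
\emph{feasible} if $C(X)\le s$. Its complement, always denoted by $Y$, is then
nonempty. Define
\[
  F(X)=\max\{t+b(Y),\ a(X)+C(Y)\}.
\]

\begin{lemma}
\label{lem:partition}
If $X$ is feasible, then processing $X$ and then $Y$, each in Johnson order,
gives makespan at most $F(X)$. Moreover, $\OPT$ is the minimum of $F(X)$ over
feasible sets $X$.
\end{lemma}

\begin{proof}
Complete $X$ by time $s$. Run the first operations of $Y$ consecutively from time
$a(X)$, and run its second operations consecutively so that they end at $F(X)$.
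The second operations start no earlier than $t$. Each starts after its first
operation ends, because every cut of $Y$ is at most $F(X)-a(X)$.

Conversely, in any schedule the jobs completed by time $s$ form a feasible
initial segment $X$ of the order. The other jobs are processed on $M_1$ after
time $a(X)$ and receive their whole second operations after time $t$. So the
makespan is at least $F(X)$.
\end{proof}

For disjoint job sets $R$ and $T$, let
\[
  U(R,T)=\max\bigl\{C(R)+c(T),\ \ a(R\cup T)+\mu(T),\ \ b(R\cup T)+\mu(T)\bigr\}.
\]

\begin{lemma}
\label{lem:sandwich}
$C(R)+c(T)\le C(R\cup T)\le U(R,T)$. In particular, subsets of feasible sets are
feasible.
\end{lemma}

\begin{proof}
The lower bound is clear if $R=\varnothing$. Otherwise, take any sequence of
$R\cup T$. Its subsequence on $R$ has a cut of value at least $C(R)$, and each
$i\in T$ adds $a_i$ or $b_i$ to that cut.

For the upper bound, use three blocks: the jobs of $T$ with $a_i\le b_i$, then
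$R$ in Johnson order, then the rest of $T$. Each $i\in T$ adds exactly $c_i$ to a
cut in the middle block, so such a cut is at most $C(R)+c(T)$. If $q$ is in the
first block, then $a_i\le b_i$ for all jobs up to $q$, so its cut is at most
$b(R\cup T)+c_q$. Symmetrically, the cut at a job $q$ of the last block is at
most $a(R\cup T)+c_q$.
\end{proof}

\section{The ratio $10/7$ and beyond}
\label{sec:approx}

\subsection{The algorithm}

Fix an integer $k\ge0$. Let $L$ consist of $\min\{k,n\}$ jobs with the largest
values $b_i$. These jobs are \emph{large}, and those of $S=\J\setminus L$ are
\emph{small}. Order $S$ by nondecreasing $a_i/b_i$, breaking ties arbitrarily. A
\emph{prefix} is an initial segment of this order, possibly empty. For
$R\subseteq L$ and a prefix $P$, the set $X=R\cup P$ receives the score
\[
  G(R,P)=\max\{t+b(Y),\ a(X)+U(L\setminus R,\,S\setminus P)\}.
\]
By Lemma~\ref{lem:sandwich}, $F(X)\le G(R,P)$, and $X$ is feasible whenever
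$U(R,P)\le s$.

\begin{algorithm}[ht]
\caption{$\Pre(k)$}
\begin{algorithmic}[1]
\State Among all $R\subseteq L$ and all prefixes $P$ with $U(R,P)\le s$, find a
pair minimizing $G(R,P)$.
\State \Return the schedule of Lemma~\ref{lem:partition} for $X=R\cup P$.
\end{algorithmic}
\end{algorithm}

\subsection{One prefix for four weights}

Put $\beta=\OPT/(k+1)$. Every small job $i$ satisfies $(k+1)b_i\le b(\J)\le\OPT$,
and hence $c_i\le b_i\le\beta$.

\begin{lemma}
\label{lem:prefix}
For every $T\subseteq S$ there is a prefix $P$ such that $b(T)-b(P)\le2\beta$ and
\begin{equation}
  w(P)+\max_{i\in P}w_i\le w(T)\qquad\text{for each }w\in\{a,b,c,d\}.
  \label{eq:dominance}
\end{equation}
\end{lemma}

\begin{proof}
With $\rho_i=a_i/b_i$, the four quotients $w_i/b_i$ are $\rho_i$, $1$,
$\min\{\rho_i,1\}$, and $\max\{\rho_i-1,0\}$. All are nonnegative and
nondecreasing along $S$. Let $P$ be any nonempty prefix, and let $\lambda\ge0$ be
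the value of $w_i/b_i$ at its last job. Then $w_i\le\lambda b_i$ on $P$ and
$w_i\ge\lambda b_i$ on $S\setminus P$, so
\begin{equation}
  w(T)-w(P)=w(T\setminus P)-w(P\setminus T)\ge\lambda\bigl(b(T)-b(P)\bigr).
  \label{eq:exchange}
\end{equation}

Now let $P$ be the shortest prefix with $b(T)-b(P)\le2\beta$. It exists because
$S$ has this property. If $P$ is empty, \eqref{eq:dominance} is trivial.
Otherwise $b(T)-b(P)>\beta$ by minimality, and \eqref{eq:exchange} gives
$w(T)-w(P)\ge\lambda\beta\ge\lambda b_i\ge w_i$ for every $i\in P$.
\end{proof}

\subsection{Approximation guarantee}

\begin{theorem}
\label{thm:main}
$\Pre(k)$ returns a schedule of makespan at most
$\bigl(1+\frac{3}{k+1}\bigr)\OPT$. In particular, $\Pre(6)$ is a
$10/7$-approximation algorithm for
$F2\mid \mathrm{nr\mbox{-}a}(M_2)\mid C_{\max}$.
\end{theorem}

\begin{proof}
Let $X^*$ be feasible with $F(X^*)=\OPT$, and let $Y^*$ be its complement. Put
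$R=X^*\cap L$ and $T=X^*\cap S$. Take the prefix $P$ that Lemma~\ref{lem:prefix}
provides for $T$, and let $X=R\cup P$.

The algorithm considers the pair $(R,P)$. Indeed, $\mu(P)$ is at most both
$\max_{i\in P}a_i$ and $\max_{i\in P}b_i$. Thus \eqref{eq:dominance} for
$w=c,a,b$ and Lemma~\ref{lem:sandwich} give
\[
  U(R,P)\le\max\{C(R)+c(T),\ a(X^*),\ b(X^*)\}\le C(X^*)\le s.
\]

The score $G(R,P)$ is the largest of the four left-hand sides below:
\begin{align*}
  t+b(Y)&\le\OPT+b(T)-b(P),\\
  a(X)+b(Y)+\mu(S\setminus P)&\le\OPT+b(T)-b(P)+\beta,\\
  a(X)+a(Y)+\mu(S\setminus P)&\le\OPT+\beta,\\
  a(X)+C(L\setminus R)+c(S\setminus P)&\le\OPT+d(P)-d(T).
\end{align*}
The first inequality is a restatement of $t+b(Y^*)\le\OPT$. The second follows
from the first because $a(X)\le s<t$. The third holds because $a(\J)\le\OPT$. For
the fourth, $a(P)+c(S\setminus P)=c(S)+d(P)$, and likewise for $T$. Its left-hand
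side therefore exceeds
\[
  a(X^*)+C(L\setminus R)+c(S\setminus T)\le a(X^*)+C(Y^*)\le\OPT
\]
by exactly $d(P)-d(T)$; here we used Lemma~\ref{lem:sandwich} again. Altogether,
\begin{equation}
  F(X)\le G(R,P)\le\OPT+\max\{\beta,\ b(T)-b(P)+\beta,\ d(P)-d(T)\}.
  \label{eq:error}
\end{equation}
By Lemma~\ref{lem:prefix}, $b(T)-b(P)\le2\beta$ and $d(P)\le d(T)$. Hence the
least score, and with it the returned makespan, is at most $\OPT+3\beta$.
\end{proof}

\begin{theorem}[Running time]
\label{thm:time}
$\Pre(k)$ uses $O(n\log n+2^kn)$ arithmetic operations and $O(n)$ space. Hence
the ratio $10/7$ is attained in $O(n\log n)$ time, and the ratio $1+\varepsilon$
in $O(n\log n+8^{1/\varepsilon}n)$ time for every $\varepsilon>0$.
\end{theorem}

\begin{proof}
Sort the jobs once by each of the three orders used. Tabulate $a$, $b$, $c$, and
$\mu$ on all prefixes and suffixes of $S$. For each $R$, one pass through the
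Johnson order gives $C$, $a$, and $b$ on $R$ and on $L\setminus R$. After that,
$U(R,P)$ and $G(R,P)$ take constant time for each of the at most $n+1$ prefixes.
For the last claims take $k=6$ and $k=\lceil3/\varepsilon\rceil-1$.
\end{proof}

\subsection{The original algorithm}

Result (C1) is now proved for $\Pre(k)$. We add that the same estimates cover
Algorithm~$H$ of~\cite{LYLH}. That algorithm uses our $L$ and ordered set $S$
with $k=6$. For each feasible $R\subseteq L$, it finds the longest prefix $P^+$
such that $R\cup P^+$ is feasible. Its candidates include $R\cup P^+$ and
$R\cup P^-$, where $P^-$ is the prefix $\{i\in P^+:a_i\le b_i\}$, and it returns
a best candidate. (If $C(\J)\le s$, the optimal choice $X=\J$ is among them.) The
closing workload count below follows the idea of~\cite[Lemma~3.3]{LYLH}.

\begin{theorem}
\label{thm:H}
Algorithm~$H$ is a $10/7$-approximation algorithm.
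\end{theorem}

\begin{proof}
Keep $R$, $T$, and $P$ from the proof of Theorem~\ref{thm:main}, with
$\OPT=7\beta$. The derivation of \eqref{eq:error} used only that $R\cup P$ is
feasible, so \eqref{eq:error} also holds for $P^+$ and $P^-$. Suppose that both
candidates have $F>\OPT+3\beta$.

Since $P\subseteq P^+$, we have $b(T)-b(P^+)\le2\beta$. Thus \eqref{eq:error}
forces $d(P^+)-d(T)>3\beta$, and so $a(P^+\setminus T)>3\beta$.

As $d(P^+)>0$, the prefix $P^-$ contains all small jobs with $a_i\le b_i$. As
$d(P^-)=0$, \eqref{eq:error} forces $b(T)-b(P^-)>2\beta$. Hence
$a(T)\ge b(T\setminus P^-)>2\beta$.

Finally, \eqref{eq:exchange} with $w=d$ shows that $b(P^+)>b(T)$. For
$X=R\cup P^+$ this gives $a(X)+b(Y)\le t+b(Y)\le\OPT$. Together with
$C(Y)\le U(\varnothing,Y)$ and $a(\J)\le\OPT$, we get $F(X)\le\OPT+\mu(Y)$. So
some job has $c_i>3\beta$. It must be large, whence $a(L)>3\beta$.

The sets $P^+\setminus T$, $T$, and $L$ are disjoint, so $a(\J)>8\beta>\OPT$, a
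contradiction.
\end{proof}

\section{An exact algorithm with two-dimensional states}
\label{sec:dp}

Number the jobs in Johnson order, and let $\Psi_q$ be the cut at $q$ in the
sequence $1,\dots,n$. Write $X_{>q}=\{i\in X:i>q\}$. For $q\in Y$, the sum of
$a(X)$ and the cut of $Y$ at $q$ equals
\begin{equation}
  \Psi_q+a(X_{>q})-b(X_{>q}).
  \label{eq:latecut}
\end{equation}
This involves only the jobs after $q$, so we scan the jobs backwards.

Fix a target makespan $K$. Consider the sets $X\subseteq\{i,\dots,n\}$ with
$a(X)=u$ and $b(X)=v$ for which \eqref{eq:latecut} is at most $K$ at every
$q\in\{i,\dots,n\}\setminus X$. Let $f_i(u,v)$ be the least value of $C(X)$ among
them, or $\infty$ if there are none. Thus $f_{n+1}(0,0)=0$, and $f_{n+1}$ is
infinite elsewhere.

\begin{theorem}
\label{thm:dp}
For integral data, an optimal schedule can be found in $O(nAB\log(A+B))$ time and
$O(nAB)$ memory.
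\end{theorem}

\begin{proof}
If $i\in X$, then $i$ comes first in $X$, and
$C(X)=a_i+\max\{v,C(X\setminus\{i\})\}$. If $i\notin X$, the only new condition
is $\Psi_i+u-v\le K$. Therefore
\[
  f_i(u,v)=\min
  \begin{cases}
    a_i+\max\{v,\ f_{i+1}(u-a_i,v-b_i)\},\\
    f_{i+1}(u,v), &\text{allowed if }\Psi_i+u-v\le K.
  \end{cases}
\]
The table for $0\le u\le A$ and $0\le v\le B$ takes $O(nAB)$ time and memory. By
Lemma~\ref{lem:partition} and \eqref{eq:latecut}, $\OPT\le K$ exactly when some
$(u,v)$ satisfies $f_1(u,v)\le s$ and $t+B-v\le K$. Since $\OPT$ is an integer
with $t\le\OPT\le F(\varnothing)\le t+A+B$, binary search finds it with
$O(\log(A+B))$ targets. Backtracking in the table for $K=\OPT$ yields $X$.
\end{proof}

\section{Excluding an FPTAS}
\label{sec:hard}

The NP-complete problem \Part{}~\cite{GJ} asks whether positive integers
$x_1,\dots,x_m$ with sum $2D$, where $D$ is an integer, have a subset with sum
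$D$. We may assume $x_i\le D$, since otherwise the answer is NO. Our reduction is
a pared-down version of the one in~\cite{LYLH}. Both use items of constant total
size and two opposing constraints, as in the standard proof that two-dimensional
knapsack has no FPTAS~\cite{KPP}.

Put $y_i=x_i$ for $1\le i\le m$ and $y_i=0$ for $m<i\le2m$. Create $2m$
\emph{items} and one \emph{anchor}, job $0$:
\[
  (a_i,b_i)=(D+y_i,\ 3D-y_i),\qquad (a_0,b_0)=\bigl((2m-1)D,\ 4mD\bigr).
\]
Set $s=7mD$ and $t=s+1$. Every job has $a_i\ge D$, and every item has
$a_i\le2D\le b_i$. Also $a(\J)=(4m+1)D<t$ and $C(\J)\ge b(\J)=(10m-2)D>s$. For any
set $T$ of $m$ items,
\begin{equation}
  D+b(T)+b_0=s+D-y(T),\qquad a(T)+a_0+b_0=s-D+y(T).
  \label{eq:twocuts}
\end{equation}

\begin{lemma}
\label{lem:gap}
A YES instance gives $\OPT\le10mD$, and a NO instance gives $\OPT>(10m+1)D$.
\end{lemma}

\begin{proof}
A solution of \Part{} has fewer than $m$ elements. Pad it with items having
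$y_i=0$ to a set $T$ of $m$ items. Sequence $X=T\cup\{0\}$ with a padding item
first and the anchor last. By \eqref{eq:twocuts}, the first and last cuts equal
$s$. Passing from an item $i$ to the next item $j$ changes the cut by
$a_j-b_i\le0$. So $X$ is feasible. Since
$a(X)+C(Y)\le a(\J)+b(Y)<t+b(Y)$, we obtain
$F(X)=t+(3m-1)D\le10mD$.

Conversely, suppose that $X$ is feasible and $F(X)\le(10m+1)D$. Then
$b(Y)<(3m+1)D$. The anchor has $b$-load at least $(3m+1)D$, and so does any set
of $m+1$ items. Hence $X$ contains the anchor and a set $T$ of $m$ items, and
$C(T\cup\{0\})\le s$. The first cut of any sequence of $T\cup\{0\}$ is at least
$D+b(T)+b_0$. Lemma~\ref{lem:sandwich} with $R=\{0\}$ gives
$C(T\cup\{0\})\ge a_0+b_0+a(T)$. Both expressions in \eqref{eq:twocuts} are
therefore at most $s$. Thus $y(T)=D$, and the instance is a YES instance.
\end{proof}

\begin{theorem}
\label{thm:hard}
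If $\mathrm P\ne\mathrm{NP}$, then
$F2\mid \mathrm{nr\mbox{-}a}(M_2)\mid C_{\max}$ admits no FPTAS, even on
instances with $t-s=1$.
\end{theorem}

\begin{proof}
The construction takes polynomial time. By Lemma~\ref{lem:gap}, an FPTAS with
$\varepsilon=1/(10m)$ returns a makespan of at most $(10m+1)D$ exactly on YES
instances. It would thus decide \Part{} in polynomial time.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Inequality \eqref{eq:error} shows the two ways in which a prefix can fail. A
short prefix leaves too much $b$-load after the interval. A long prefix spends
too much first-machine time, measured by $d$, ahead of the large jobs that run
after the interval. The longest feasible prefix controls only the first error,
which is why Algorithm~$H$ needs additional candidates. Lemma~\ref{lem:prefix}
supplies a prefix that controls both, and its slack of $\beta$ pays for the term
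$\mu$ in the feasibility test.

The exponential dependence on $1/\varepsilon$ in Theorem~\ref{thm:time} is
unlikely to be avoidable. Under the exponential time hypothesis, \textsc{Subset
Sum} with $m$ numbers and input length $N$ cannot be solved in time
$2^{o(m)}N^{O(1)}$~\cite{JLL}. The same holds for \Part{}, since the standard
reduction adds at most two numbers. Under that hypothesis, Lemma~\ref{lem:gap}
excludes an approximation scheme with running time $2^{o(1/\varepsilon)}N^{O(1)}$.
We have not tried to optimize the base $8$.

\section{Conclusion}
\label{sec:conclusion}

The $10/7$ guarantee for $F2\mid \mathrm{nr\mbox{-}a}(M_2)\mid C_{\max}$ is the
case $k=6$ of one short argument. The Johnson makespan is bounded in terms of the
large jobs and a few weights of the small jobs, and one prefix of the ratio order
is good for all of these weights. Exact pseudopolynomial solvability and the
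FPTAS lower bound follow from the same partition formula, by one recurrence and a
one-anchor reduction.

\end{document}
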